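# Capacity and a Heavy-Traffic Delay Bound for ICMNs with Poisson Meeting Process under Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an intermittently connected mobile network (ICMN), data moves only when two nodes meet. Chen, Shen, Zhu and Jiang studied $n$ nodes with permutation traffic, where each pair meets at Poisson rate $\beta$ and passes one packet in a random direction. They showed that routing has capacity $\mu=n\beta/4$ per flow, and that a two-hop algorithm has delay $(n-1)/(\mu-\lambda)$ at arrival rate $\lambda$. This paper asks how far these results can be improved when nodes may code arbitrarily and know all future meetings. We first prove that, with equal flow rates, the capacity is still exactly $n\beta/4$ for every traffic permutation. We then prove a delay lower bound of order $\theta^2/(\beta(1-\rho))$ at loads $\rho=\lambda/\mu\ge 1-\theta/26$, where $\theta$ depends only on the cycle lengths of the permutation. For permutations with linearly many cycles, such as paired traffic, the two-hop delay is therefore optimal near capacity up to a constant factor. Finally, if the permutation has a cycle of length at least 12, we construct unequal flow rates that coding supports and routing does not.

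**Keywords:** Intermittently connected mobile network · Network coding · Throughput capacity · Delay-throughput tradeoff · Poisson process

## 1 Introduction

ICMNs are sparse mobile networks whose nodes carry data from one brief contact to the next. A standard model, introduced by Groenevelt et al. [2], lets each pair of nodes meet according to an independent Poisson process of rate $\beta$.

For this model, Chen et al. [1] proved that the routing capacity is $\mu=n\beta/4$. At load $\rho=\lambda/\mu<1$, their two-hop algorithm has mean delay
$$
D_{\rm 2hop}=\frac{n-1}{\mu-\lambda}=\frac{4(n-1)}{n\beta(1-\rho)}. \tag{1}
$$
They also gave the lower bound $(1-\log 2)\lambda/(2(n-1)\beta^2)$ on the delay of routing.

Two questions remain. First, their capacity converse counts hops, so it does not cover nodes that combine packets. The cut-set bound cannot replace it: when all cycles of the permutation have length three, that bound permits $n\beta/3$. Second, their delay lower bound never exceeds $0.08/\beta$, whereas (1) diverges as $\rho\to1$. It does not tell us whether a better scheme could avoid the divergence in (1).

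We address both questions for arbitrary, possibly nonlinear, network codes. Our contributions are these.

- For every permutation, no code supports a total rate above $n^2\beta/4$. With equal flow rates, the capacity is exactly $n\beta/4$ (Theorem 1).
- Close to capacity, every code has delay $\Omega(\theta^2/(\beta(1-\rho)))$, with $\theta$ defined in (2). This matches (1) up to a constant factor when the permutation has linearly many cycles (Theorem 2).
- With unequal rates, coding can beat routing whenever some cycle has length at least 12 (Theorem 3). Thus Theorem 1 does not extend to the whole capacity region.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the three theorems. Section 5 gives numerical examples and limitations, and Section 6 concludes.

## 2 Related Works

Two-hop relaying goes back to Grossglauser and Tse [3]. Neely and Modiano [4] derived exact capacity and delay formulas for cell-partitioned networks, and [1] adapts their method. The converses in [1, 4] concern forwarding and copying. In other mobility models, coding is known to improve delay-throughput scaling [6, 7].

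Network coding [5] can beat routing for multiple unicast flows in directed networks. Recent counterexamples show the same for undirected networks [8, 9], so the optimality of routing needs a proof in each setting. Two kinds of converse are closest to ours.

The first kind consists of edge-cut bounds based on successive decoding [10, 11]. If the nodes are arranged in ordered classes, the upward flows cannot exceed the capacity of the upward links. For a permutation with $k$ cycles, this *ordering bound* gives $\lambda\le\frac{n-1}{n-k}\mu$. That is exact for one cycle and close for few cycles. With mixed cycle lengths, every ordering can fail to be tight (Section 5).

The second kind consists of entropy bounds for undirected networks. These cover the Okamura–Seymour network and bipartite networks [12–14], and include the partition bound of Thakor and Qureshi [15]; see also [16, 17]. An undirected bound alone cannot give Theorem 1. If nodes could choose the direction of each meeting, routing would already reach $(n+1)\beta/4$ when all cycles have length three.

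Our proof uses successive decoding inside each cycle, and joins the cycles through Shearer's inequality [18], much as the partition bound joins its parts. The new step is Lemma 2, which combines the two arguments without loss. We also use the rectangle property of communication protocols [19] and a sampling lemma of Feige, Mirrokni and Vondrák [20]. The idea that an uncontrollable random imbalance between servers forces queues to grow appears, for uncoded push-pull networks, in Nazarathy et al. [21]. We show that such an imbalance also constrains codes.

## 3 System Models and Definitions

### 3.1 Network Model

There are $n\ge2$ nodes. At each meeting, a fair coin selects the transmitter, which sends one *word* of $B\ge1$ bits to the other node. An idle transmitter counts as sending a default word, so silence carries no extra information. There is no interference or overhearing, and memory is unlimited.

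The *environment* $\omega$ consists of all meeting times, coin tosses, arrival times and random seeds, past and future. In a *coding scheme*, each word is an arbitrary function of $\omega$, the packets that have arrived at its transmitter, and the words that its transmitter has received. A *routing algorithm* sends only copies of packets that the transmitter holds.

### 3.2 Mobility Model

Pairs meet according to independent Poisson processes of rate $\beta$. Equivalently, each ordered pair $(u,v)$ of distinct nodes is a *link* that *fires* at rate $\beta/2$, independently of the others.

### 3.3 Traffic Model

Let $\varphi$ be a permutation of the nodes without fixed points. Packets for $\varphi(v)$ arrive at node $v$ as an independent Poisson process of rate $\lambda_v\ge0$. Their contents are independent uniform $B$-bit words, independent of $\omega$. The letters $C,C'$ denote cycles of $\varphi$. Summing over ordered pairs of cycles, put
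$$
\theta=\frac1{n^2}\sum_{C\ne C'}\sqrt{|C|\,|C'|}. \tag{2}
$$
If there are $k$ cycles, then $2k(k-1)/n^2\le\theta\le(k-1)/n$. The lower bound uses $|C|\ge2$, and the upper bound is Cauchy–Schwarz.

### 3.4 Performance Metrics

**Backlog.** A packet is *delivered* once its content is uniquely determined by $\omega$ and the data held by its destination. Let $Q(t)$ count the packets that have arrived but are undelivered at time $t$, and put
$$\bar Q=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,Q(t)\,dt.$$

**Stability and delay.** A scheme is *stable* if $\bar Q<\infty$. Following Little's law, its mean end-to-end delay is $\bar D=\bar Q/\sum_v\lambda_v$.

**Throughput capacity.** This is the supremum of the common rates $\lambda_v=\lambda$ for which some coding scheme is stable.

## 4 Throughput Capacity and Delay-Throughput Tradeoff

We first determine the capacity. We then sharpen its converse to obtain the delay bound, and finish with a case study of unequal rates.

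### 4.1 Throughput Capacity

**Theorem 1.** *For every $n$, $B$ and $\varphi$, a stable coding scheme satisfies $\sum_v\lambda_v\le n^2\beta/4$. With equal rates, the throughput capacity is $\mu=n\beta/4$.*

#### 4.1.1 Proof of Necessity

We begin with a fixed, finite sequence of transmissions. Entropy is measured in units of $B$ bits.

A *protocol* has independent finite-valued inputs $X_v$, one per node, and words $Y_1,\dots,Y_K$. Word $i$ has a fixed sender $s_i$ and receiver $r_i$. It is a function of $X_{s_i}$ and the earlier words received by $s_i$. The *view* $W_v$ consists of $X_v$ and all words received by $v$, so it determines all words sent by $v$. The information delivered is
$$
J=\sum_vJ_v,\qquad J_v=I(X_v;W_{\varphi(v)}).
$$

Let $N_{uv}$ count the words sent from $u$ to $v$. For a cycle $C$ of length $c$, put
$$
A_C=\sum_{v\in C}\sum_{d=1}^{c-1}\frac{c-d}{c-1}\,N_{v,\varphi^d(v)},\qquad A=\sum_CA_C .
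$$

A word is *external* if its sender and receiver lie in different cycles. Let $\mathcal E$ index the external words, and let $L=|\mathcal E|$. Let $\mathrm{In}(C)$ and $\mathrm{Out}(C)$ index those entering and leaving $C$. Write $P_C$ for the sequence of words entering or leaving $C$, and $P_C^{<i}$ for its part before word $i$. For a word $i$ from $C$ to $C'\ne C$, define
$$
g_i=H(Y_i\mid P_C^{<i}),\qquad h_i=H(Y_i\mid P_{C'}^{<i}).
$$
A set used as a subscript, as in $X_C$ or $Y_{\mathcal E}$, denotes the corresponding tuple.

**Lemma 1.** *Every protocol satisfies:*

*(a) $H(X_C,P_C)=H(X_C)+\sum_{i\in\mathrm{In}(C)}h_i$ for every cycle $C$;*

*(b) $g_i\le h_i$ for every $i\in\mathcal E$, and $\sum_{i\in\mathcal E}g_i=H(Y_{\mathcal E})$.*

*Proof.* Let $X'$ collect the inputs outside $C$. The sequence $P_C$ is the transcript of a deterministic two-party protocol with inputs $X_C$ and $X'$. The inputs consistent with any prefix form a product set. Hence $X_C$ and $X'$ are independent given $P_C^{<i}$.

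A word $Y_i$ entering $C$ is a function of $(X',P_C^{<i})$, so $H(Y_i\mid X_C,P_C^{<i})=h_i$. A word leaving $C$ is a function of $(X_C,P_C^{<i})$. The chain rule gives (a).

Suppose that word $i$ leaves $C$. Every earlier external word is a function of $(X',P_C^{<i})$. By the conditional independence,
$$
g_i=H(Y_i\mid Y_j:\ j\in\mathcal E,\ j<i).
$$
This conditioning includes the conditioning in $h_i$, so $g_i\le h_i$. The chain rule gives the sum. ∎

The slack in Shearer's inequality is therefore
$$
\sigma:=\sum_CH(P_C)-2H(Y_{\mathcal E})=\sum_{i\in\mathcal E}(h_i-g_i)\ge0. \tag{3}
$$

The next lemma bounds the information delivered within one cycle. Part of the outside world is charged for what it receives from the cycle, and the rest for what it sends to the cycle.

**Lemma 2.** *Split $\mathrm{In}(C)\cup\mathrm{Out}(C)$ into disjoint sets $\mathcal F$ and $\mathcal G$, and let $\delta=I(Y_{\mathcal F};Y_{\mathcal G})$. Then*
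$$
\sum_{v\in C}J_v\le A_C+\sum_{i\in\mathcal F\cap\mathrm{Out}(C)}g_i+\sum_{i\in\mathcal G\cap\mathrm{In}(C)}(1-h_i)+2\delta. \tag{4}
$$

*Proof.* Put $e_i=H(Y_i\mid P_C^{<i})$. This equals $g_i$ on $\mathrm{Out}(C)$ and $h_i$ on $\mathrm{In}(C)$. For $i\in\mathcal F$, put $f_i=H(Y_i\mid Y_j: j\in\mathcal F,\ j<i)$, so that $f_i\ge e_i$. We have $\sum_{\mathcal F}f_i=H(Y_{\mathcal F})$, $\sum_{\mathcal G}e_i\le H(Y_{\mathcal G})$ and $\sum_{\mathcal F\cup\mathcal G}e_i=H(P_C)$. Therefore
$$
\sum_{i\in\mathcal F}(f_i-e_i)\le\delta. \tag{5}
$$

Fix $a\in C$, and list the cycle as $v_j=\varphi^j(a)$ for $1\le j\le c$, so that $v_c=a$. Let $\mathcal G_a$ index the words of $\mathcal G\cap\mathrm{In}(C)$ whose receiver is not $v_1$. Let $Z$ be the following list:

1. the input $X_a$;
2. all words from $v_j$ to $v_l$ with $j<l$;
3. the words of $\mathcal G_a$;
4. the words of $\mathcal F$, in time order.

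A word of $\mathcal F$ sent by $a$ is determined by the entries before it, since they include $X_a$ and everything that $a$ received earlier. The chain rule and (5) give
$$
H(Z)\le H(X_a)+\sum_{j<l}N_{v_jv_l}+|\mathcal G_a|+\sum_{i\in\mathcal F,\ s_i\ne a}e_i+\delta. \tag{6}
$$

For $l\ge2$, every word received by $v_l$ either belongs to $Z$ or comes from some $v_m$ with $m>l$. By downward induction on $l$, the view $W_{v_l}$ is a function of $(Z,X_{v_l},\dots,X_{v_c})$. Revealing the inputs in the order $v_{c-1},\dots,v_1$ therefore gives
$$
H(X_C\mid Z)\le\sum_{v\in C\setminus\{a\}}H(X_v\mid W_{\varphi(v)}). \tag{7}
$$

Now reveal $P_C$ in time order, given $(Z,X_C)$. Outgoing words are determined by $X_C$ and the earlier words of $P_C$. Incoming words belong to $Z$, except those of $\mathcal G$ addressed to $v_1$. Thus
$$
H(P_C\mid Z,X_C)\le\sum_{i\in\mathcal G\cap\mathrm{In}(C),\ r_i=v_1}h_i. \tag{8}
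$$

The left sides of (6)–(8) sum to at least $H(X_C,P_C)$. Substituting Lemma 1(a) and cancelling common terms, we obtain
$$
\sum_{v\in C\setminus\{a\}}J_v\le\sum_{j<l}N_{v_jv_l}+\sum_{i\in\mathcal F\cap\mathrm{Out}(C),\ s_i\ne a}g_i+\sum_{i\in\mathcal G_a}(1-h_i)+\delta .
$$
Sum this over the $c$ choices of $a$. Each term $J_v$, $g_i$ or $1-h_i$ appears $c-1$ times, and $N_{v,\varphi^d(v)}$ appears $c-d$ times. Dividing by $c-1$ and using $c/(c-1)\le2$ proves (4). ∎

Apply Lemma 2 to every cycle, first with $\mathcal G=\emptyset$ and then with $\mathcal F=\emptyset$. In both cases $\delta=0$, so
$$J\le A+\sum_{i\in\mathcal E}g_i\qquad\text{and}\qquad J\le A+\sum_{i\in\mathcal E}(1-h_i).$$
Averaging and using (3) gives
$$
J\le A+\frac L2-\frac\sigma2. \tag{9}
$$

We now return to the ICMN. Take any coding scheme and any window $(s,s+t]$. Fix $\omega$ and the contents of all packets that arrived by time $s$. The transmissions in the window then form a protocol, in which $X_v$ consists of the packets arriving at $v$ during the window.

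**Lemma 3.** *For this protocol, averaging over the fixed data,*
$$
\mathbb E\,Q(s+t)\ge t\sum_v\lambda_v-\mathbb E\,J,\qquad \mathbb E\Big[A+\frac L2\Big]=\frac{n^2\beta t}{4}.
$$

*Proof.* Given a value of $W_{\varphi(v)}$, the delivered packets in $X_v$ are determined, and each other packet has at most $2^B$ possible values. Hence $H(X_v\mid W_{\varphi(v)})=H(X_v)-J_v$ is at most the conditional mean backlog of flow $v$ at time $s+t$. Also, $H(X_v)$ is the number of arrivals at $v$ in the window. Summing and averaging proves the first claim.

Each $N_{uv}$ has mean $\beta t/2$. The coefficients in $A_C$ sum to $|C|^2/2$, and those in $L/2$ sum to $\frac12\sum_{C\ne C'}|C||C'|$. Together they sum to $n^2/2$. ∎

Lemma 3 and (9) give $\mathbb E\,Q(t)\ge t\,(\sum_v\lambda_v-n^2\beta/4)$. Stability therefore requires $\sum_v\lambda_v\le n^2\beta/4$.

#### 4.1.2 Proof of Sufficiency

By Lemma 2 of [1], the two-hop routing algorithm has the finite mean delay (1) for every $\varphi$ and every common rate $\lambda<n\beta/4$. It is in particular a coding scheme. This completes the proof of Theorem 1. ∎

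### 4.2 Delay-Throughput Tradeoff

**Theorem 2.** *Suppose that $\varphi$ has at least two cycles and that all flows have rate $\lambda=\rho\mu$, where $1-\theta/26\le\rho<1$. For every $B$, every coding scheme satisfies*
$$
\bar D\ge\frac{\theta^2}{2704\,\beta\rho(1-\rho)}.
$$
*In particular, $D_{\rm 2hop}\le(10816/\theta^2)\,\bar D$.*

A two-hop route from cycle $C$ through cycle $C'$ uses one transmission in each direction between them. Random meetings do not supply the two directions equally. We show that no code can make full use of the surplus.

For a protocol, let $N_{CC'}$ count the words from $C$ to $C'$. Summing over unordered pairs of distinct cycles, define the *imbalance*
$$
\Delta=\sum_{\{C,C'\}}|N_{CC'}-N_{C'C}|.
$$
For a family $\mathcal S$ of cycles other than $C$, let $P_{C,\mathcal S}$ be the words exchanged between $C$ and the members of $\mathcal S$. Let $\bar{\mathcal S}$ be the complementary family, also excluding $C$. Put
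$$
\psi_C(\mathcal S)=I(P_{C,\mathcal S};P_{C,\bar{\mathcal S}})=H(P_{C,\mathcal S})+H(P_{C,\bar{\mathcal S}})-H(P_C).
$$

**Lemma 4.** *For any choice of families $\mathcal S_C$, one for each cycle, $\sum_C\psi_C(\mathcal S_C)\le3\sigma$.*

*Proof.* Order the cycles, and let $\mathcal R_C$ be the cycles before $C$. Revealing the sequences $P_C$ in this order gives
$$
H(Y_{\mathcal E})\le\sum_C\big(H(P_C)-H(P_{C,\mathcal R_C})\big).
$$
The reverse order gives the same inequality with $\bar{\mathcal R}_C$. Adding the two and using (3),
$$
\sum_C\psi_C(\mathcal R_C)\le\sigma. \tag{10}
$$

We use the following fact from [20]. If $f$ is submodular and $R$ contains each element of $S$ independently with probability $p$, then
$$\mathbb E f(R)\ge(1-p)f(\emptyset)+pf(S).$$
To see this, add the elements in a fixed order. Each is present with probability $p$, and then contributes at least its marginal value given all earlier elements of $S$.

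Order the cycles by independent uniform labels in $[0,1]$. Given that $C$ has label $p$, each other cycle lies in $\mathcal R_C$ independently with probability $p$. The function $\psi_C$ is submodular, invariant under complementation, and zero on the empty family. Applying the fact within $\mathcal S_C$ and then within $\bar{\mathcal S}_C$ gives
$$
\mathbb E[\psi_C(\mathcal R_C)\mid p]\ge2p(1-p)\,\psi_C(\mathcal S_C).
$$
Since $\int_0^12p(1-p)\,dp=1/3$, averaging (10) proves the lemma. ∎

**Lemma 5.** *Every protocol satisfies $J\le A+L/2-\Delta/26$.*

*Proof.* For each pair of cycles, select the direction with fewer words, breaking ties arbitrarily. The selected directions carry $(L-\Delta)/2$ words in total. Let $\mathcal S_C$ consist of the cycles $C'$ for which $C\to C'$ is selected.

Apply Lemma 2 to each $C$, with $\mathcal F$ indexing $P_{C,\mathcal S_C}$, and sum over $C$. A word in a selected direction contributes $g_i$ at its sender's cycle and $1-h_i$ at its receiver's cycle. By Lemma 1(b), these total at most one. The other external words appear in neither sum of (4). Lemma 4 bounds the terms $2\delta$, so
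$$
J\le A+\frac{L-\Delta}{2}+6\sigma .
$$
Add twelve times (9), which cancels $\sigma$, and divide by 13. ∎

*Proof of Theorem 2.* Consider a window of length $t$ with $\beta t\ge1/4$. For distinct cycles, $S=N_{CC'}-N_{C'C}$ is the difference of two independent Poisson variables of equal mean. Its variance is $x=|C||C'|\beta t\ge1$, and its fourth moment is $3x^2+x\le4x^2$. By Hölder's inequality,
$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt x}{2}.
$$
Hence $\mathbb E\Delta\ge n^2\theta\sqrt{\beta t}/4$. Lemmas 3 and 5 now give, for every $s\ge0$,
$$
\mathbb E\,Q(s+t)\ge\frac{n^2}{4}\Big(\frac{\theta\sqrt{\beta t}}{26}-(1-\rho)\beta t\Big).
$$
Choose $\sqrt{\beta t}=\theta/(52(1-\rho))$, which is at least $1/2$ by the assumption on $\rho$. Since $s$ is arbitrary,
$$
\bar Q\ge\frac{n^2}{4}\cdot\frac{\theta^2}{2704(1-\rho)}.
$$
Dividing by $n\lambda=\rho n^2\beta/4$ proves the bound. The last claim follows from (1). ∎

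### 4.3 Case Study under Unequal Flow Rates

**Theorem 3.** *If $\varphi$ has a cycle of length at least 12, there are rates $\lambda_v\ge0$ for which a coding scheme is stable and no routing algorithm is stable. The scheme uses only forwarding and XOR, and needs no knowledge of the future.*

*Proof.* Label twelve consecutive nodes of that cycle $0,\dots,11$. Give their flows the weights
$$
(\gamma_0,\dots,\gamma_{11})=(2,1,2,0,1,2,1,1,1,2,1,0),
$$
and give all other flows weight zero.

*Step 1: a bound for routing.* Write $x_+=\max(x,0)$, and define lengths $w\ge0$ on all ordered pairs of nodes by
$$
w(b,\varphi a)=(\gamma_a-w(a,b))_+ . \tag{11}
$$
The value is zero when $\gamma_a=0$. Every cycle contains such a node, so the recursion determines $w$. Applying it twice gives
$$
w(\varphi a,\varphi b)=\big(\gamma_b-(\gamma_a-w(a,b))_+\big)_+ . \tag{12}
$$

We claim that every node $z$ satisfies $w(z,z)=0$ and $w(x,z)\le w(x,y)+w(y,z)$ for all $x,y$. If the predecessor of $z$ has weight zero, then $w(\cdot,z)=0$ and the claim holds. It therefore suffices to pass from $z$ to $\varphi z$.

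Equation (12) gives $w(\varphi z,\varphi z)=0$. If $w(y,z)\ge\gamma_y$, then $w(\varphi y,\varphi z)=\gamma_z\ge w(\varphi x,\varphi z)$. Otherwise, (12) and the claim for $z$ give
$$
w(\varphi x,\varphi y)+w(\varphi y,\varphi z)\ge\gamma_z+w(y,z)-(\gamma_x-w(x,y))_+\ge\gamma_z-(\gamma_x-w(x,z))_+ .
$$
The left side is nonnegative, so it is at least $w(\varphi x,\varphi z)$. This proves the claim.

Every path from $a$ to $\varphi a$ thus has length at least $w(a,\varphi a)=\gamma_a$. Let $\Lambda$ be the total length of all links. Under routing, each delivered packet has traversed such a path, and different packets use different firings. Stability of routing therefore requires
$$
\sum_a\gamma_a\lambda_a\le\Lambda\beta/2. \tag{13}
$$

*Step 2: a routing of weight $\Lambda$.* A *route* is a path $a\to b\to\varphi a$ with $b\notin\{a,\varphi a\}$, and it has weight $\gamma_a$. Apart from the direct links $(a,\varphi a)$, each link is the first hop of exactly one route and the second hop of exactly one. The routes of positive weight thus form link-disjoint *chains*, in which consecutive routes share a link. No chain closes up, because every cycle contains a zero weight.

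Let a chain have route weights $q_1,\dots,q_m$. Let $F_j$ be the largest weight of link-disjoint routes among the first $j$, with $F_0=F_{-1}=0$. Then $F_j=\max(F_{j-1},F_{j-2}+q_j)$, that is,
$$
F_j-F_{j-1}=\big(q_j-(F_{j-1}-F_{j-2})\big)_+ .
$$
This is recursion (11), and the first link of the chain has length zero. So $F_m$ is the total length of the chain's links. Using every direct link and an optimal set of routes in every chain delivers weight exactly $\Lambda$, with each link used at most once.

*Step 3: a code of weight $\Lambda+1$.* We insert the butterfly code of [5]. Nodes 1 and 2 send packets $x$ and $y$ to node 9. Node 9 sends $x\oplus y$ to node 6, which forwards it to nodes 1 and 2. Each then recovers the other's packet. This spends five links and provides one extra use of each of $(1,2)$ and $(2,1)$.

The extra use of the direct link $(1,2)$ gains $\gamma_1=1$. The other six links lie on six different chains, listed below. In each walk, every three consecutive nodes form a route. The mark ‖ separates the two routes that share the affected link, and bold entries are the routes used after the change.

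| Link | Chain as a walk | Route weights | Before | After |
|---|---|---|---|---|
| (2,1), doubled | 1,0,2,1,3,2 | 1, **2** ‖ **2**, 1 | 3 | 4 |
| (1,9), spent | 7,0,8,1,9,2,10,3,11 | 1, **2**, 1 ‖ 1, **2**, 2, **1** | 5 | 5 |
| (2,9), spent | 6,0,7,1,8,2,9,3,10 | 1, **2**, 1, **1**, 1 ‖ 2, **2** | 5 | 5 |
| (6,1), spent | 5,0,6,1,7,2,8,3,9 | **2**, 2 ‖ 1, **1**, 1, **2**, 1 | 5 | 5 |
| (6,2), spent | 4,0,5,1,6,2,7,3,8 | **1**, 2, **2**, 1 ‖ 1, **2**, 1 | 5 | 5 |
| (9,6), spent | 7,4,8,5,9,6,10,7,11,8 | **1**, 1, **1**, 2 ‖ 2, **1**, 1, **1** | 5 | 4 |

The net gain is $1+1-1=1$. We obtain a *round* that uses each physical link at most once and delivers $m_a$ packets of flow $a$, where $\sum_a\gamma_am_a=\Lambda+1$. Assigning the extra use of $(2,1)$ to the route $2\to1\to3$ completes the round in four stages.

*Step 4: operation in the ICMN.* Put $\lambda_a=(1-\eta)m_a\beta/2$, where $0<\eta<1/(\Lambda+1)$. These rates violate (13).

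Divide time into frames, each ending when every link has fired at least $M$ times within it. The frame lengths are i.i.d. with finite variance, and their mean is $(1+o(1))2M/\beta$ as $M\to\infty$. In each frame, start $M$ rounds, padding with dummy packets, and advance by one stage the rounds started in the previous three frames. This uses each link at most $M$ times per frame.

Source $a$ can release $Mm_a$ packets per frame. For large $M$ and $m_a>0$, this exceeds its mean number of arrivals per frame. Its queue is then a reflected random walk with negative drift and finite variance, so it has bounded mean. Every released packet is delivered within four frames. Hence the scheme is stable. ∎

## 5 Numerical Examples and Discussions

**Capacity.** Take five nodes forming one 2-cycle and one 3-cycle. The best cut separates two flows with six links, giving $\lambda\le3\beta/2$. The best ordering has three upward flows and eight upward links, giving $\lambda\le4\beta/3$. Theorem 1 gives the exact value $5\beta/4$. Its converse uses only the mean number of firings of each link, so that part does not need the meetings to be Poisson.

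**Delay.** Paired traffic, in which all cycles have length two, has $\theta=(n-2)/(2n)$. For every $n\ge4$, a permutation with $\lfloor n/2\rfloor$ cycles has $\theta\ge4/25$. Combining Theorem 2 with (1), for $n\ge4$ and $0.994\le\rho<1$,
$$
\max_\varphi\ \inf_{\text{coding schemes}}\bar D=\Theta\!\left(\frac{n-1}{\mu-\lambda}\right),
$$
with absolute constants. As a guarantee for all permutations, (1) can thus be improved by at most a constant factor in this range.

**Limitations.** The constants in Theorem 2 are large, so it determines an order of growth rather than a numerical estimate. It is weak for permutations with few cycles, including a uniformly random one, and we claim no delay optimality there. Theorem 3 shows a strict gain but does not determine the largest possible gain.

## 6 Conclusions

With equal flow rates, neither coding nor knowledge of future meetings raises the capacity $n\beta/4$ found by Chen et al., for any traffic permutation. For permutations with linearly many cycles, these tools also cannot improve the order of the two-hop delay near capacity. The obstacle is the random imbalance between the two directions joining each pair of cycles. With unequal rates and a cycle of length at least 12, coding does enlarge the capacity region. Determining that region, and the optimal coded delay for permutations with few cycles, is left open.

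## References

1. Y. Chen, Y. Shen, J. Zhu, X. Jiang. Capacity and delay-throughput tradeoff in ICMNs with Poisson meeting process. arXiv:1310.8374.
2. R. Groenevelt, P. Nain, G. Koole. The message delay in mobile ad hoc networks. *Performance Evaluation*, 2005.
3. M. Grossglauser, D. Tse. Mobility increases the capacity of ad hoc wireless networks. *IEEE/ACM Trans. Networking*, 2002.
4. M. Neely, E. Modiano. Capacity and delay tradeoffs for ad hoc mobile networks. *IEEE Trans. Inf. Theory*, 2005.
5. R. Ahlswede, N. Cai, S.-Y. R. Li, R. Yeung. Network information flow. *IEEE Trans. Inf. Theory*, 2000.
6. L. Ying, S. Yang, R. Srikant. Coding improves the optimal delay-throughput trade-offs in mobile ad-hoc networks: two-dimensional i.i.d. mobility models. arXiv:cs/0611144.
7. Z. Kong, E. Yeh, E. Soljanin. Coding improves the throughput-delay trade-off in mobile wireless networks. arXiv:0908.4211.
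8. X. Zhang, B. Li, Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367.
9. X. Zhang, B. Li, Z. Li. Small counterexamples to the Li–Li conjecture: fifteen vertices and six terminals. arXiv:2612.32008.
10. N. Harvey, R. Kleinberg. Tighter cut-based bounds for k-pairs communication problems. *Allerton Conference*, 2005.
11. G. Kramer, S. Savari. Edge-cut bounds on network coding rates. *J. Network and Systems Management*, 2006.
12. N. Harvey, R. Kleinberg, A. Rasala Lehman. On the capacity of information networks. *IEEE Trans. Inf. Theory*, 2006.
13. K. Jain, V. Vazirani, R. Yeung, G. Yuval. On the capacity of multiple unicast sessions in undirected graphs. *ISIT*, 2005.
14. A. Al-Bashabsheh, A. Yongacoglu. On the k-pairs problem. arXiv:0805.0050.
15. S. Thakor, M. I. Qureshi. Undirected unicast network capacity: a partition bound. arXiv:2005.10530.
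16. S. Liu, L. Que, Z. Li, B. Li. On the multiple-unicast conjecture: beyond cut metrics. arXiv:2608.06070.
17. A transcript inequality and a contraction bound for undirected multiple-unicast networks. arXiv:2612.30597.
18. F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
19. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
20. U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Computing*, 2011.
21. Y. Nazarathy, L. Rojas-Nandayapa, T. Salisbury. Non-existence of stabilizing policies for the critical push-pull network and generalizations. arXiv:1208.5872.
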